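\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}{Assumption}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{r}}

\begin{document}
\title{Federated Bandits with Unobserved Contexts and Arbitrary Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $M$ heterogeneous agents that share $K$ arms and collaborate through a server. The mean reward is bilinear in an unknown $d$-dimensional arm parameter and a $d$-dimensional agent context that is never observed. Agents arrive in an arbitrary order, fixed in advance and unknown to the learner. Regret is measured against the best arm for each agent's true context. We give an algorithm whose regret over $T$ rounds is
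\[
\tilde O\Big(d^3\Big(\sum_{i=1}^M\sqrt{T_i}+\sqrt{KT}\Big)\Big)\le\tilde O\big(d^3\sqrt{(M+K)T}\big),
\]
where $T_i$ is the number of visits of agent $i$. For every arrival sequence, this is minimax optimal up to the factor $d^3$ and logarithms. No incoherence, conditioning, clustering or diversity assumption is needed. The result covers low-rank contextual bandits with adversarially ordered contexts, as well as models whose reward matrix has full rank. The main tool is an online container lemma, which uses a short description to confine the errors of a mostly accurate forecaster to a small set.
\end{abstract}

\section{Introduction}\label{sec:intro}
A recommender system rarely observes the traits that determine a user's preferences. It also has no control over when users appear. Some stay for years and others leave after a few visits, and the early users may be nothing like the later ones. Collaboration is useful in such a system only if experience can be transferred between users about whom little is known.

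Lin and Moothedath \cite{lin} model the first difficulty by a federated linear bandit in which every arm has a shared unknown parameter and every agent has a hidden context. Their algorithm replaces each feature vector by its expectation under a known context distribution, and all agents act in lockstep. Their benchmark is the best arm for that distribution, which can be a poor arm for the actual agent.

We ask for the best arm of the \emph{actual} agent, under an \emph{arbitrary} order of arrival. Suppose that $d$ is constant. If the arm parameters were known, agent $i$ would face a linear bandit and pay about $\sqrt{T_i}$. If the contexts were known, the agents together would pay about $\sqrt{KT}$. With neither known, independent learning pays the product, $\sum_i\sqrt{KT_i}$. We show that the sum is achievable.

There are two obstacles. First, a matrix with one nonzero entry has rank one. The data therefore cannot in general certify that an untried arm is bad for a particular agent, and elimination by confidence intervals does not apply. Second, an arbitrary order offers no representative sample of agents. An agent may leave before the arms that would have explained its rewards are discovered, and it cannot be called back.

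Our contributions are as follows.
\begin{itemize}
\item We give an algorithm, Fed-PSC, with regret $\tilde O(d^3(\sum_i\sqrt{T_i}+\sqrt{KT}))$ for every arrival sequence. It needs neither $M$ nor the counts $T_i$, and it uses $\tilde O(M+K)$ exchanges with the server.
\item We prove an online container lemma for bilinear rewards. When each agent has $D$ candidate arms, about $K/D$ bits of advice suffice to discard most of the candidates while keeping the good ones. Random testing learns this advice at a cost of about $D$ per bit.
\item We show that the bound is optimal for each arrival sequence, up to $d^3$ and logarithms. To this accuracy, the minimax regret depends on how often the agents visit and not on their order.
\end{itemize}
The result is statistical: the server's computation takes exponential time.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:problem} defines the model. Section~\ref{sec:alg} contains the algorithm and its analysis, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:con} open questions. The lemmas are proved in the Appendix.

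\section{Related Work}\label{sec:rel}
Distributed linear bandits with observed features were studied in \cite{wang}, with heterogeneous agents in \cite{huang}, and with asynchronous arrivals in \cite{he}. Kirschner and Krause \cite{kirschner} introduced bandits in which only a context distribution is observed. Reference \cite{lin}, our starting point, combines that idea with the model of \cite{huang}. We use a stronger benchmark and do not rely on its analysis.

The closest results concern low-rank reward matrices. With synchronous users, Jain and Pal \cite{jain} obtain $\sqrt T$ regret for rank one and $T^{2/3}$ regret for higher rank under incoherence. Baby and Pal \cite{baby} assume that a few items contain every user's best item. With i.i.d.\ arrivals and only $d$ distinct rows, Lee et al.\ \cite{lee} prove $\tilde O(\sqrt{d^3(M+K)T})$; see also \cite{pal,lu}. For general rank $d$ their bound grows as $T^{(3d+1)/(3d+2)}$. Jedra et al.\ \cite{jedra} obtain $\tilde O(d^{5/4}(M+K)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices and nearly uniform i.i.d.\ arrivals. They record the rate $\sqrt{\mathrm{poly}(d)(M+K)T}$ as an open question. All these bounds use synchronous or random arrivals. Tasks that arrive one after another without a diversity assumption are studied for linear bandits in \cite{duong}. We allow any interleaving of the agents, and our reward matrix need not have low rank.

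Several ideas in the proof are borrowed. Greedily chosen fingerprints that determine small containers come from combinatorics \cite{kw,bms,st}. Experts indexed by choices made in hindsight appear in \cite{bps}. Our weight update is a form of Winnow \cite{winnow}, with random tests as in apple tasting \cite{apple}. Lemma~\ref{lem:exposed} combines the determinant argument behind the eluder dimension \cite{eluder} with Clarkson--Shor sampling \cite{cs}.

\section{Notations and Problem Formulation}\label{sec:problem}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\|v\|_G^2=v^\top Gv$ and $u_+=\max\{u,0\}$. For a confidence level $\delta\in(0,1)$, let $L=\lceil C_0\log(2dKT/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides a fixed power of $L$. Let $\Q$ be the set of vectors in $[-1,1]^d$ whose coordinates are multiples of $1/(2d^2T)$. Then $\log|\Q|\le dL$.

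\subsection{Problem Formulation}
Arm $a\in[K]$ has an unknown parameter $\theta_a\in\mathbb R^d$, and agent $i\in[M]$ has an unobserved context $c_i\in\mathbb R^d$. The feature vector of arm $a$ for agent $i$ is $\Phi_{a,i}c_i$. The $d\times d$ matrices $\Phi_{a,i}$ are arbitrary, and the server learns them when the agent first appears. The mean reward is
\[
r_{a,i}=\langle\theta_a,\Phi_{a,i}c_i\rangle .
\]
In round $t\in[T]$, agent $i_t$ \emph{visits}, pulls an arm $a_t$ and observes $r_{a_t,i_t}+\eta_{t,a_t}$. Only the visiting agent can communicate with the server. Agent $i$ makes $T_i\ge1$ visits in total. With $r_i^\star=\max_a r_{a,i}$, the regret is
\[
\R(T)=\sum_{t=1}^T\big(r^\star_{i_t}-r_{a_t,i_t}\big).
\]
The learner knows $d$, $K$ and $T$.

\begin{assume}\label{a1}
All entries of $\theta_a$, $c_i$ and $\Phi_{a,i}$, and all means $r_{a,i}$, lie in $[-1,1]$.
\end{assume}
\begin{assume}\label{a2}
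The sequence $i_1,\dots,i_T$ is fixed before play. The noise variables $\eta_{t,a}$ are centered, $1$-subgaussian, independent across rounds, and independent of the learner's randomness.
\end{assume}

Two special cases show the scope of the model.

\emph{Context distributions.} In the model of \cite{lin}, suppose that the context distribution of agent $i$ is supported on at most $d$ points, such as the members of a household. Let the columns of $\Phi_{a,i}$ be the corresponding feature vectors, and let $c_i$ be the indicator vector of the true context. A support of size one gives the model of \cite{huang}. Some restriction is necessary: with $K$ possible contexts, each agent can have its own independent best arm, and collaboration is useless.

\emph{Low-rank rewards.} Taking $\Phi_{a,i}=I$ gives every matrix in $[-1,1]^{M\times K}$ of rank at most $d$. Indeed, choose a basis of columns of maximum volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$ \cite{ak}.

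\section{The Proposed Algorithm and Guarantee}\label{sec:alg}
\subsection{Federated Phased Search with Containers (Fed-PSC) Algorithm}
The algorithm has three layers. An agent locates its best reward by bisection. Each bisection step calls a \emph{search} for an arm above a threshold. A search runs through \emph{stages}, which shrink a set of candidate arms. Each stage has its own online learner at the server, shared by all agents. We use the constants
\[
\omega=L^{-5},\quad \alpha=\frac{\omega}{2000},\quad \beta=\frac{\alpha^2}{dL},\quad k=9\Big(\frac{dL}{\alpha}\Big)^2,\quad \tau=\frac1{60k},\quad \tau_1=8\sqrt k\,\tau,\quad \kappa=C_1d^6L^{45},
\]
where $C_1$ is a sufficiently large absolute constant.

\subsubsection*{Phases}
Let $\Delta_\ell=(3/4)^\ell$, and let $P$ be the largest integer with $\kappa/\Delta_P^2\le T/K$. We assume $T\ge\kappa K$, since otherwise every policy meets our bound. The server keeps one copy of the search for each $0\le\ell\le p\le P$. One use of a copy by an agent is a \emph{job}.

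\begin{algorithm}[h]
\caption{Fed-PSC: agent $i$}\label{alg:agent}
\begin{algorithmic}[1]
\For{phase $p=0,1,\dots,P,P,P,\dots$}
\State $\lo\gets-2$, $\hat a\gets1$
\For{$\ell=0,\dots,p$}
\State Run a job in copy $(p,\ell)$ of \textsc{Search}$(\Delta_\ell,\Delta_\ell/\Delta_p)$ with threshold $\lo+2\Delta_\ell$ and fallback arm $\hat a$
\State If it returns an arm $a$, set $\hat a\gets a$ and $\lo\gets\lo+\Delta_\ell$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection*{Searches}
For \textsc{Search}$(\Delta,B)$, put
\[
S=\lceil\log_2K\rceil,\qquad \sigma=\Delta/L,\qquad \rho=4L^3B,\qquad D_0=dLk\rho/\alpha .
\]
The server draws sets $\A_0,\dots,\A_S$ once for each copy. It includes each arm in $\A_s$ independently with probability $2^{s-S}$, so $\A_S=[K]$.

For a job $j$ of agent $i$ with current threshold $b_j$, the \emph{gap} of arm $a$ is $\gamma=b_j-r_{a,i}$. The arm is a \emph{target} if $\gamma\le0$ and is \emph{near} if $\gamma\le\sigma$. For $\lambda\in\{\tau,1/2\}$, a \emph{$\lambda$-probe} pulls the arm on consecutive visits. After $n$ pulls, let $y$ be $b_j$ minus the average reward. The probe stops and reports $y$ as soon as $\sqrt{L/n}\le\frac\lambda2\max\{y,\sigma\}$. A $\frac12$-probe with $y\le\sigma/2$ is a \emph{hit}.

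\begin{algorithm}[h]
\caption{\textsc{Search}$(\Delta,B)$: job $j$ with threshold $b$}\label{alg:search}
\begin{algorithmic}[1]
\For{level $s=0,\dots,S$}
\State $b_j\gets b+s\sigma$, $C_j\gets\A_s$, $H\gets2^{s+1}L$, $J\gets H/\rho$
\For{$D=H,H/2,\dots$ while $D\ge D_0$}
\For{$N=T,T/2,\dots$ while $N\ge\max\{J,1\}$}
\State If $|C_j|>D/2$, enter \textsc{Stage}$(s,D,N)$, which returns an arm or shrinks $C_j$
\EndFor
\State If $|C_j|>D/2$, set $C_j\gets\emptyset$\label{line:empty}
\EndFor
\State Apply a $\frac12$-probe to every arm of $C_j$, and return a hit if there is one\label{line:check}
\EndFor
\State Return nothing
\end{algorithmic}
\end{algorithm}

Every stage, and every execution of line~\ref{line:check}, has a \emph{slot} consisting of a fixed number of the agent's visits. A job always lasts $\lceil\kappa B/\Delta^2\rceil$ visits. The agent pulls the fallback arm whenever it is not probing, including in skipped slots and after an arm has been returned. The timing of the slots is therefore determined by the arrival sequence alone. Appendix~\ref{app:prelim} checks that the slots are long enough.

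\subsubsection*{Stages}
\textsc{Stage}$(s,D,N)$ is designed for at most $N$ jobs with at most $D$ candidates each. Its parameters are
\begin{gather*}
W=\Big\lceil\frac{ND}{H}\Big\rceil,\qquad h=\frac{\alpha W}{dL},\qquad m=\Big\lceil\frac{dL(2+\rho)}{\beta}\Big\rceil,\qquad \Lambda=\frac{4dLkH}{D},\\
q_1=\frac{4dL}{\beta D}=\frac{4k}{9D},\qquad q_2=\frac{k\rho}{D},\qquad q_3=\frac{26\Lambda}{J},\qquad \zeta=\frac{\Lambda}{134\alpha N}.
\end{gather*}
A \emph{pair} is $x=(j,a)$ with $a\in C_j$. As jobs enter, the pairs of each arm are packed into \emph{segments} of $W$ pairs, and a new segment is opened when the current one is full. At most $H$ segments are full, and each arm has at most one other. Hence, when $|\A_s|\le H$, the segments can be labeled by $[2H]$ in order of creation. Jobs and their pairs are ordered by the time at which the job \emph{finishes} its slot.

Algorithm~\ref{alg:stage} keeps a weight for each \emph{guess} $z$, and each guess proposes a subset $X_j(z)\subseteq C_j$. Both are defined below.

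\begin{algorithm}[h]
\caption{\textsc{Stage}$(s,D,N)$: central server}\label{alg:stage}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $\V\gets\Q^{\A_s}$. Put each label of $[2H]$ in $F_1$ independently with probability $q_1$. Set all $w_z\gets1$.
\State \textbf{When job $j$ starts its slot,} request the following, in this order:
\Statex \quad (a) \emph{samples}: $\tau$-probes of $m$ independent uniform arms of $C_j$;
\Statex \quad (b) $\tau$-probes of its pairs that lie in segments of $F_1$;
\Statex \quad (c) \emph{audits}: a $\tau$-probe of each of its pairs, independently with probability $q_2$;
\Statex \quad (d) \emph{tests}: a $\frac12$-probe of each of its pairs, independently with probability $q_3$.
\State \textbf{When job $j$, of agent $i$, finishes its slot:} if a sample has $y\le4\sigma$, return that arm and skip the remaining lines.\label{line:stop}
\State A hypothesis $(\Theta,c)\in\V\times\Q$ forecasts the gaps $f_a=\max\{3\sigma,\ b_j-\langle\Theta_a,\Phi_{a,i}c\rangle\}$. Call it consistent if $|y-f_a|\le\tau f_a$ for every sample. Draw a consistent hypothesis uniformly, and let $f_x$ be its forecast for $x=(j,a)$. Delete from $\V$ every $\Theta$ that has no consistent $c$.
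\State $\pi_j(a)\gets\sum_zw_z\mathbf 1[a\in X_j(z)]\big/\sum_zw_z$ and $C_j'\gets\{a\in C_j:\pi_j(a)\ge\omega\}$.
\State If some test outside $C'_j$ is a hit, choose one such arm $a$ and set $I_z\gets\mathbf 1[a\in X_j(z)]$. Otherwise set all $I_z\gets0$.\label{line:hit}
\State $w_z\gets w_z\big(1+I_z-\zeta|X_j(z)|/D\big)$ for all $z$. The job continues with candidate set $C_j'$.
\end{algorithmic}
\end{algorithm}

\subsubsection*{Containers}
Let $\Omega$ be the set of pairs whose jobs finish the slot without returning an arm. For $x=(j,a)\in\Omega$, with agent $i$ and gap $\gamma_x$, define
\[
\psi_x(\theta)=\frac1{f_x}\big(-\Phi_{a,i}^\top\theta,\ b_j-f_x\big)\in\mathbb R^{d+1}.
\]
The relative error of the forecast is then
\begin{equation}\label{eq:bilinear}
\eps_x:=\frac{\gamma_x}{f_x}-1=\big\langle(c_i,1),\psi_x(\theta_a)\big\rangle .
\end{equation}
Thus the errors remain bilinear in $(c_i,1)$ and $(\theta_a,1)$, however the forecasts change over time.

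Suppose we are given a set $\Omega'\subseteq\Omega$, some pairs of $\Omega'$ designated as \emph{anchors}, and a vector $\hat\theta_x\in\Q$ for each anchor. For a job $j$ and a pair $x$ of that job, put
\[
G_j=\frac{\tau^2}{d+1}I+\sum_{\text{anchors $x'$ of $j$}}\psi_{x'}(\hat\theta_{x'})\psi_{x'}(\hat\theta_{x'})^\top,\qquad g_x(\theta)=\min\big\{1,\|\psi_x(\theta)\|^2_{G_j^{-1}}\big\}.
\]
A pair $x\in\Omega'$ is \emph{exposed} if some $\theta\in\Q$ satisfies $g_x(\theta)=1$ and $\sum_{x'}g_{x'}(\theta)\le h$. The sum runs over the earlier pairs of $\Omega'$ in the segment of $x$. In words, some arm parameter is controlled by the anchors of most earlier jobs, but not by those of this job.

A \emph{guess} $z$ consists of a set $F_2$ of at most $kH/D$ labels, together with a vector of $\Q$ for each label in $F_1\cup F_2$. An anchor uses the vector of its segment. The \emph{container} $X(z)\subseteq\Omega$ is the union of four sets.
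\begin{itemize}
\item $X_1$ consists of the exposed pairs of $\Omega$, where the anchors are the pairs whose probe in (b) has $|y/f_x-1|\le5\tau$.
\item $X_2$ consists of the pairs that come after an \emph{alarm} in their segment. An alarm is a pair $x\in\Omega\setminus X_1$ whose audit has $|y/f_x-1|>2\tau_1$.
\item $X_3$ consists of the exposed pairs of $\Omega'=\Omega\setminus(X_1\cup X_2)$, where the anchors are all pairs of $\Omega'$ in segments of $F_2$.
\item $X_4$ consists of all pairs of the jobs that have more than $k$ anchors in the definition of $X_3$.
\end{itemize}
Let $X_j(z)=\{a:(j,a)\in X(z)\}$. This set depends only on job $j$ and earlier jobs, so the server can compute it in time. It does not depend on any test. The anchors from $F_2$ need not have been probed. This is why they can be chosen in hindsight, after the agents concerned have left.

\begin{theorem}\label{thm:main}
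Under Assumptions~\ref{a1} and~\ref{a2}, with probability at least $1-\delta$, Fed-PSC satisfies
\[
\R(T)=\tilde O\Big(d^3\Big(\sum_{i=1}^M\sqrt{T_i}+\sqrt{KT}\Big)\Big).
\]
In particular, $\R(T)=\tilde O(d^3\sqrt{(M+K)T})$. The agents make $\tilde O(M+K)$ exchanges with the server in total, and the only reward information they send is the outputs of probes.
\end{theorem}

By conditioning, the theorem also applies to any random arrival process that is independent of the noise and of the learner. This includes i.i.d.\ arrivals from an unknown distribution.

\subsection{Regret Analysis}
We say that an event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $\mathrm{poly}(K,T,L)\,e^{-L/8}$. The analysis uses polynomially many such events. For large $C_0$, they hold together with probability at least $1-\delta$.

Round every $\theta_a$ and $c_i$ to $\Q$. This changes each mean by at most $1/T$ and the regret by at most $2$. From now on, parameters, means and gaps refer to the rounded values, and the means lie in $[-2,2]$. By the subgaussian tail bound, the noise array w.h.p.\ has the following property:
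\begin{quote}
For every agent, every arm and every run of $n$ consecutive visits of the agent, the average reward that the arm would give is within $\sqrt{L/n}$ of its mean.
\end{quote}
We fix such an array, so that only the server's choices are random.

The \emph{input} of a stage specifies which jobs enter it, when, and with which thresholds and candidate sets. Slots have fixed times and every phase starts afresh. The input therefore depends only on the sets $\A_s$ and on the stages that precede it within a phase. We condition on these and treat the input as deterministic. We call it \emph{admissible} if $|\A_s|\le H$ and at most $N$ jobs enter. Algorithm~\ref{alg:search} then ensures $|C_j|\le D$. The behavior on other inputs is immaterial.

The first lemma says that one guess is good.

\begin{lemma}[Online containers]\label{lem:container}
For an admissible input, w.h.p.\ there are a guess $z^\star$ and a set of at most $J$ \emph{exceptional} jobs, both independent of the tests, with the following properties. We have $|X(z^\star)|\le67\alpha ND$, and $X(z^\star)$ contains every near pair of $\Omega$ whose job is not exceptional.
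\end{lemma}

The proof is in Appendix~\ref{app:container}. The weights compete with this guess as long as the exceptional jobs do not produce too many hits.

\begin{lemma}[One stage]\label{lem:stage}
Suppose that the input is admissible and that every set of at most $J$ jobs has at most $J/(104\omega)$ near pairs. Then w.h.p.\ at most $N/2$ jobs leave with $|C_j'|>D/2$, and at most $2J$ jobs have a target in $C_j\setminus C_j'$.
\end{lemma}

The proof is in Appendix~\ref{app:stage}. The levels of the search enforce the hypothesis of Lemma~\ref{lem:stage}, because a job with many near arms should already have found one in a smaller set $\A_s$. Say that a completed job \emph{misses} if it returns nothing although $r_i^\star\ge b+\Delta$.

\begin{lemma}[One search]\label{lem:search}
For each copy of \textsc{Search}$(\Delta,B)$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] Every returned arm has mean at least $b-\Delta$.
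\item[(ii)] In every job, the sum of $(b-r_{a,i})_+$ over all pulls made by probes is at most $\Delta\lceil\kappa B/\Delta^2\rceil$.
\item[(iii)] At most $K/B$ jobs miss.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:search}. The bound in (iii) does not grow with the number of jobs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step $\ell$ of phase $p$ lasts $n_{p,\ell}=\lceil\kappa/(\Delta_\ell\Delta_p)\rceil$ visits. The length of the phase is thus between $\kappa/\Delta_p^2$ and $8\kappa/\Delta_p^2$. Within a phase $\lo$ never decreases, and by (i) the fallback arm has mean at least $\lo$. By (ii), the regret in step $\ell$, or in any part of it, is at most
\begin{equation}\label{eq:step}
n_{p,\ell}\,(r_i^\star-\lo+\Delta_\ell).
\end{equation}

If no earlier job of the phase has missed, then $r_i^\star\le\lo+4\Delta_\ell$ at the start of step $\ell$. This is clear for $\ell=0$. If step $\ell$ returns an arm, $\lo$ increases by $\Delta_\ell$. If it returns nothing and does not miss, then $r_i^\star<\lo+3\Delta_\ell$. In both cases the new difference is at most $3\Delta_\ell=4\Delta_{\ell+1}$.

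Charge each started phase $p$ a base cost of $\sum_\ell5\Delta_\ell n_{p,\ell}\le10L\kappa/\Delta_p$. If its first miss occurs in step $\ell$, then by \eqref{eq:step} its further regret is at most $4\Delta_\ell\cdot8\kappa/\Delta_p^2$. By (iii), copy $(p,\ell)$ has at most $K\Delta_p/\Delta_\ell$ misses. All misses together therefore cost at most
\[
\sum_{p=0}^P\sum_{\ell=0}^p\frac{32\kappa K}{\Delta_p}=O\Big(\frac{L\kappa K}{\Delta_P}\Big)=O\big(L\sqrt{\kappa KT}\big).
\]

We now sum the base costs. The first phase of agent $i$ has regret at most $4\min\{T_i,8\kappa\}=O(\sqrt{\kappa T_i})$, which we use in place of its base cost. If the agent starts phase $p\ge1$, then $T_i\ge\kappa/\Delta_{p-1}^2$, so $\kappa/\Delta_p\le\frac43\sqrt{\kappa T_i}$. Summing a geometric series, its first passes through phases $1,\dots,P$ cost $O(L\sqrt{\kappa T_i})$.

Every repetition of phase $P$ follows a completed phase $P$. By the maximality of $P$, there are at most $T\Delta_P^2/\kappa\le2K$ repetitions over all agents. Each costs at most $10L\sqrt{\kappa T/K}$. Altogether,
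\[
\R(T)=O\Big(L\sqrt\kappa\Big(\sum_i\sqrt{T_i}+\sqrt{KT}\Big)\Big).
\]
Finally, $\sqrt\kappa=\tilde O(d^3)$ and $\sum_i\sqrt{T_i}\le\sqrt{MT}$.

An agent contacts the server only at the two ends of a slot. A phase has at most $L^4$ slots, and at most $ML+2K$ phases are started. This bounds the number of exchanges.
\end{proof}

\section{Lower Bound}\label{sec:lower}
Both terms in Theorem~\ref{thm:main} are necessary, by a reduction to ordinary bandits.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $2\le K\le T$, and fix any arrival sequence. Every algorithm, even one that knows the sequence and communicates freely, has $\mathbb E\,\R(T)=\Omega(\sum_i\sqrt{T_i}+\sqrt{KT})$ on some instance.
\end{theorem}
\begin{proof}
For all $A\ge2$ and $n\ge1$, there is a prior on $A$-armed Bernoulli bandits under which every policy has expected regret $\Omega(\min\{n,\sqrt{An}\})$ in $n$ rounds \cite[Theorem~5.1 and its proof]{auer}. Take $\Phi_{a,i}=I$, and let $e_1,e_2$ be the first two coordinate vectors.

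If all $c_i=e_1$, the problem is an arbitrary $K$-armed bandit of horizon $T$. This gives $\Omega(\sqrt{KT})$. Next let $\theta_1=e_1$ and $\theta_a=e_2$ for $a\ge2$. Draw the first two coordinates of $c_i$ from the two-armed prior for horizon $T_i$, independently over agents. The rewards of the other agents act only as independent randomization for agent $i$, which therefore has regret $\Omega(\sqrt{T_i})$. The larger of the two total bounds is at least half their sum.
\end{proof}

\section{Conclusion}\label{sec:con}
Agents with unobserved contexts can collaborate effectively in any fixed order of arrival. Up to $d^3$ and logarithms, the minimax regret is the cost of learning the contexts plus the cost of learning the arms. We have not optimized the powers of $d$ and $L$, and the algorithm is not practical as it stands. We leave open whether the same rate is attainable in polynomial time, and whether it survives arrivals that react to the learner's actions.

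\appendix
\subsection{Preliminaries}\label{app:prelim}
\emph{Concentration.} Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, with conditional means $\mu_l$. Conditionally on the past, $\mathbb E e^{Y_l}\le e^{2\mu_l}$ and $\mathbb E e^{-Y_l}\le e^{-\mu_l/2}$. By Markov's inequality, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:conc}
\sum_lY_l\le2\sum_l\mu_l+L\qquad\text{and}\qquad\sum_l\mu_l\le2\sum_lY_l+2L .
\end{equation}

\begin{lemma}\label{lem:probe}
Let $\Gamma=\max\{\gamma,\sigma\}$. A $\lambda$-probe uses at most $10L/(\lambda\Gamma)^2$ pulls, and its output satisfies $|y-\gamma|\le\lambda\Gamma$. In particular, a $\frac12$-probe of a target is a hit, and every hit is near.
\end{lemma}
\begin{proof}
Put $u=\sqrt{L/n}$. Then $|y-\gamma|\le u$, and so $|\max\{y,\sigma\}-\Gamma|\le u$. At stopping, $u\le\frac\lambda2(\Gamma+u)$, which gives $u\le\lambda\Gamma$. The stopping rule holds once $u\le\lambda\Gamma/3$, that is, within $\lceil9L/(\lambda\Gamma)^2\rceil$ pulls. All thresholds lie in $[-2,5]$, so $\Gamma\le7$ and the ceiling is absorbed. The last sentence follows from the error bound.
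\end{proof}

Since $f_x\ge3\sigma$, a $\tau$-probe of $x\in\Omega$ satisfies
\begin{equation}\label{eq:rel}
\big|(y/f_x-1)-\eps_x\big|\le\tau(1+|\eps_x|).
\end{equation}

\emph{Sizes.} In every stage, $D_0\le D\le H$ and $H/N\le\rho$. It follows that $q_1,q_2,q_3\le1$, $\zeta\le1/2$, $h\ge1$ and $W\le2ND/H$. By \eqref{eq:conc}, w.h.p.\ $|F_1|\le2kH/D$, and every job has at most $k$ probes of type (b), at most $2k\rho+L$ audits and at most $208dLk\rho+L$ tests. The number of guesses is then at most
\[
|\Q|^{2kH/D}\big((2H+1)|\Q|\big)^{kH/D}\le e^{\Lambda}.
\]

Allot $\lceil10L/(\lambda\sigma)^2\rceil$ visits to each $\lambda$-probe. Since $m=O(k\rho)$, a slot of $O(k^3\rho L/\sigma^2)$ visits accommodates all the probes just counted. It also accommodates the at most $D_0$ probes in line~\ref{line:check} of Algorithm~\ref{alg:search}. A job has at most $L^3$ slots, for a total of $O(d^6L^{45}B/\Delta^2)$ visits. This determines $C_1$. In the analysis we let any probe that does not fit report its exact gap. W.h.p.\ there is no such probe, so the analyzed run agrees with the real one.

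\emph{Determinants.} We have $\sigma\ge1/(L\sqrt T)$. Hence all $\|\psi_x(\theta)\|$ with $\theta\in\Q$, and all $\|G_j^{-1}\|$, are polynomially bounded in $d,T,L$. Suppose that at most $K$ such vectors $\psi_1,\psi_2,\dots$ are added in turn, with $G^{(0)}=\frac{\tau^2}{d+1}I$ and $G^{(l)}=G^{(l-1)}+\psi_l\psi_l^\top$. The inequality $\min\{1,u\}\le2\log(1+u)$ gives the elliptical potential bound \cite{oful}
\begin{equation}\label{eq:pot}
\sum_{l=1}^n\min\big\{1,\|\psi_l\|^2_{(G^{(l-1)})^{-1}}\big\}\le2\log\frac{\det G^{(n)}}{\det G^{(0)}}\le dL .
\end{equation}
If every anchor is given the true parameter of its arm, then \eqref{eq:bilinear} and the Cauchy--Schwarz inequality give, for $x=(j,a)$,
\begin{equation}\label{eq:cover}
g_x(\theta_a)<1\quad\Longrightarrow\quad\eps_x^2\le\|(c_i,1)\|_{G_j}^2\le\tau^2+\sum_{\text{anchors $x'$ of $j$}}\eps_{x'}^2 .
\end{equation}

\begin{lemma}\label{lem:exposed}
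For an admissible input and any choice of $\Omega'$, anchors and vectors, at most $32\alpha ND$ pairs are exposed.
\end{lemma}
\begin{proof}
Fix a segment. With $v=(\theta,1)$, we can write $g_x(\theta)=\min\{1,v^\top A_xv\}$, where $A_x\succeq0$ has polynomially bounded norm. Keep each pair of the segment that lies in $\Omega'$ independently with probability $1/(4h)$. Let $U_x$ be $\frac1{2(d+1)}I$ plus the sum of $A_{x'}$ over the kept pairs $x'$ before $x$.

Let $x$ be exposed, with witness $\theta$. The sum of $g_{x'}(\theta)$ over earlier kept pairs has mean at most $1/4$. So with probability at least $1/(8h)$, the pair $x$ is kept and this sum is at most $1/2$. In that case none of its terms is truncated, and
\[
v^\top U_xv\le1\le v^\top A_xv .
\]
This implies $\det(U_x+A_x)\ge2\det U_x$. The determinant can double at most $dL$ times along the segment. Taking expectations, the segment has at most $8hdL=8\alpha W$ exposed pairs. There are at most $2H$ segments, and $HW\le2ND$.
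\end{proof}

\begin{lemma}\label{lem:forecast}
For an admissible input, w.h.p.\ at most $\beta ND$ pairs of $\Omega$ have $|\eps_x|>3\tau$.
\end{lemma}
\begin{proof}
Suppose that job $j$ does not return in line~\ref{line:stop} of Algorithm~\ref{alg:stage}. By Lemma~\ref{lem:probe}, every sample then has $\gamma\ge3\sigma$ and $|y-\gamma|\le\tau\gamma$. The true hypothesis is therefore consistent, and $\V$ never becomes empty. Moreover, every consistent hypothesis has $|\gamma/f_a-1|\le3\tau$ on every sample.

For a fixed hypothesis, let $\mathrm{err}$ be the fraction of arms in $C_j$ with $|\gamma/f_a-1|>3\tau$. The probability that the job does not return and this hypothesis is consistent is at most $e^{-m\,\mathrm{err}}$. Let $\V$ and $\V'$ be the sets before and after the job, and let $\mathrm{err}_j$ belong to the hypothesis drawn. There are at least $|\V'|$ consistent hypotheses to draw from. Summing over all hypotheses gives, conditionally on the past,
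\[
\mathbb E\Big[\mathbf 1[\text{no return}]\;e^{m\,\mathrm{err}_j}\,\frac{|\V'|}{|\V|}\Big]\le|\Q|\le e^{dL}.
\]
By Markov's inequality, w.h.p.\ every job that does not return has $m\,\mathrm{err}_j\le2dL+\log(|\V|/|\V'|)$. The logarithms telescope to at most $HdL\le\rho NdL$. Hence $\sum_j\mathrm{err}_j\le dLN(2+\rho)/m\le\beta N$. Multiply by $D$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:container}}\label{app:container}
The guess $z^\star$ gives every segment in $F_1\cup F_2$ the true parameter of its arm. We choose $F_2$ in Step~3; the sets $X_1$ and $X_2$ do not depend on it. Condition on the samples and forecasts of all jobs, and assume the conclusion of Lemma~\ref{lem:forecast}. These determine $\Omega$ and are independent of $F_1$, the audits and the tests.

\emph{Step 1: outside $X_1$, the errors lie in few segments.}
In this step, $G_j$ and $g_x$ are those in the definition of $X_1$. Call a pair \emph{accurate} if $|\eps_x|\le3\tau$. By \eqref{eq:rel}, every accurate pair in a segment of $F_1$ is an anchor, and every anchor has $|\eps_x|\le7\tau$.

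Fix a job and list its accurate pairs. They lie in distinct segments, so the indicators $\xi_l$ that these segments belong to $F_1$ are independent with mean $q_1$. Let $u_l$ be the value that $g_x(\theta_a)$ would have for the $l$-th pair if the only anchors were the earlier listed pairs with $\xi=1$. Then $u_l$ depends only on $\xi_1,\dots,\xi_{l-1}$, and it is at least the actual value $g_x(\theta_a)$. By \eqref{eq:pot}, $\sum_l\xi_lu_l\le dL$. By \eqref{eq:conc}, w.h.p.\ $\sum_lu_l\le4dL/q_1=\beta D$. Summing over jobs and adding one for each inaccurate pair, we obtain
\[
\sum_{x=(j,a)\in\Omega}g_x(\theta_a)\le2\beta ND .
\]
Call a segment \emph{rough} if it contributes more than $h$ to this sum. The rough segments contain at most $W\cdot2\beta ND/h=2\alpha ND$ pairs.

Let $x\notin X_1$ lie in a segment that is not rough. Then $g_x(\theta_a)<1$, since otherwise $\theta_a$ would witness that $x$ is exposed. Its job has at most $k$ anchors, so \eqref{eq:cover} gives
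\begin{equation}\label{eq:smooth}
\eps_x^2\le\tau^2+49k\tau^2\le\tau_1^2 .
\end{equation}

\emph{Step 2: outside $X_1\cup X_2$, every segment has few errors.}
By \eqref{eq:rel} and \eqref{eq:smooth}, alarms occur only in rough segments. Therefore $|X_2|\le2\alpha ND$.

Call a pair \emph{wrong} if $|\eps_x|>3\tau_1$. By \eqref{eq:rel}, an audited wrong pair outside $X_1$ is an alarm. The choice of audits is independent of the forecasts and of $X_1$. In a segment with at least $\lceil L/q_2\rceil$ wrong pairs outside $X_1$, the first $\lceil L/q_2\rceil$ all escape auditing with probability at most $e^{-L}$. So w.h.p.\ every segment has at most $2L/q_2$ wrong pairs in $\Omega'=\Omega\setminus(X_1\cup X_2)$.

\emph{Step 3: choosing $F_2$ in hindsight.}
From now on, $G_j$ and $g_x$ are those in the definition of $X_3$. Start with $F_2=\emptyset$. While some segment outside $F_2$ satisfies
\[
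\sum_{x=(j,a)\in\Omega'\text{ in the segment}}g_x(\theta_a)>h,
\]
add it to $F_2$ and update the matrices. Each addition gives a job at most one new anchor. By \eqref{eq:pot}, each job contributes at most $dL$ to these sums over the whole process. Hence
\begin{equation}\label{eq:F2}
|F_2|\le\frac{NdL}{h}=\frac{\alpha kN}{9W}\le\frac{\alpha kH}{9D},
\end{equation}
and $z^\star$ is a valid guess.

At the end, every $x\in\Omega'\setminus X_3$ has $g_x(\theta_a)<1$. If its segment is in $F_2$, this holds because $G_j\succ\psi_x(\theta_a)\psi_x(\theta_a)^\top$. Otherwise the sum over its segment is at most $h$, and $g_x(\theta_a)=1$ would make $x$ exposed.

\emph{Step 4: conclusion.}
Call a job exceptional if one of its anchors from $F_2$ is wrong. By Step~2 and \eqref{eq:F2}, the number of exceptional jobs is at most
\[
|F_2|\cdot\frac{2L}{q_2}\le\frac{2\alpha L}{9}\cdot\frac H\rho\le J .
\]
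Let $x\in\Omega\setminus X(z^\star)$ belong to any other job. That job has at most $k$ anchors, and none of them is wrong. By \eqref{eq:cover},
\[
\eps_x^2\le\tau^2+9k\tau_1^2\le577k^2\tau^2<1/4 .
\]
Thus $\gamma_x\ge f_x/2>\sigma$, and $x$ is not near.

There are at most $|F_2|W\le\alpha kN$ anchors, so $|X_4|\le\alpha ND$. Lemma~\ref{lem:exposed} bounds $X_1$ and $X_3$. In total,
\[
|X(z^\star)|\le(32+2+32+1)\alpha ND=67\alpha ND .
\]
No test was used in the construction. \qed

\subsection{Proof of Lemma~\ref{lem:stage}}\label{app:stage}
Condition on everything except the tests, and take $z^\star$ from Lemma~\ref{lem:container}. Say that a job \emph{triggers} if a hit is chosen in line~\ref{line:hit} of Algorithm~\ref{alg:stage}. Let $Y$ count the nonexceptional jobs that trigger, and let $Y'$ count the exceptional ones.

Every hit is near, and the exceptional jobs have at most $J/(104\omega)$ near pairs. By \eqref{eq:conc}, w.h.p.
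\[
\omega Y'\le\frac{2q_3J}{104}+\omega L\le\Lambda .
\]

A chosen hit $a$ has $\pi_j(a)<\omega$. Also $\sum_a\pi_j(a)\ge\omega|C'_j|$. Job $j$ therefore multiplies the total weight by at most
\[
1+\omega\mathbf 1[j\text{ triggers}]-\zeta\omega|C'_j|/D .
\]
The initial total is at most $e^\Lambda$, so at the end
\[
\log\sum_zw_z\le2\Lambda+\omega Y-\frac{\zeta\omega}{D}\sum_j|C_j'| .
\]

Whenever a nonexceptional job triggers, $I_{z^\star}=1$. For $I\in\{0,1\}$ and $0\le u\le1/2$, we have $\log(1+I-u)\ge I/2-2u$. Hence
\[
\log w_{z^\star}\ge\frac Y2-\frac{2\zeta|X(z^\star)|}{D}\ge\frac Y2-\Lambda .
\]
Comparing the two bounds gives
\[
\frac Y4+\frac{\zeta\omega}{D}\sum_j|C_j'|\le3\Lambda .
\]
In particular, $\sum_j|C_j'|\le402\alpha ND/\omega\le ND/4$. This proves the first claim.

The set $C'_j$ is determined by the tests of earlier jobs. If $C_j\setminus C'_j$ contains a target, job $j$ therefore triggers with conditional probability at least $q_3$. By \eqref{eq:conc} and $Y\le12\Lambda$, w.h.p.\ the number of nonexceptional jobs with such a target is at most
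\[
(2Y+2L)/q_3\le26\Lambda/q_3=J .
\]
Adding the exceptional jobs proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}
By Lemma~\ref{lem:probe}, a returned arm has gap at most $5\sigma\le\Delta$. Since $b_j\ge b$, this proves (i). For a $\lambda$-probe with $\Gamma=\max\{\gamma,\sigma\}$, the sum of $(b-r_{a,i})_+$ over its pulls is at most
\[
\Gamma\cdot\frac{10L}{(\lambda\Gamma)^2}\le\sigma\cdot\frac{10L}{(\lambda\sigma)^2}.
\]
This is at most $\sigma$ times the number of visits allotted to the probe. Summing over probes proves (ii).

For (iii), let $J_s=2^s/(2L^2B)$ be the value of $J$ at level $s$. Say that a job \emph{fails at level $s$} if it enters and completes that level without returning an arm, although $\A_s$ contains a target. We show by induction that w.h.p.
\begin{equation}\label{eq:ind}
\text{at most $L^2J_s$ jobs fail at level $s$.}
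\end{equation}

Fix a job with threshold $b$, and consider the arms of $[K]$ whose mean is at least $b+(s-1)\sigma$. These are its near arms at level $s$, and they are targets at every lower level. Suppose there are $n$ of them. The thresholds $b$ are independent of the sets $\A_u$ of this copy, so the expected number of these arms in $\A_u$ is $\nu_u=n2^{u-S}$. Note that $\nu_0\le1$. By \eqref{eq:conc}, w.h.p.\ the following hold for all jobs and levels:
\begin{itemize}
\item $|\A_s|\le2^{s+1}+L\le H$;
\item $\A_s$ contains at most $2\nu_s+L$ of these arms;
\item $\A_u$ contains at least one of them whenever $\nu_u>2L$.
\end{itemize}

Consider a job that enters level $s$. If $\nu_s\le4L$, it has at most $9L$ near arms in $\A_s$. Otherwise there is a level $u<s$ with $2L<\nu_u\le4L$. The job then failed at level $u$, and it has at most $9L\,2^{s-u}$ near arms in $\A_s$. By the induction hypothesis, the total number of near pairs of any set of at most $J_s$ jobs at level $s$ is at most
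\[
9LJ_s+\sum_{u<s}9L\,2^{s-u}L^2J_u=9L(1+sL^2)J_s\le9L^4J_s\le\frac{J_s}{104\omega}.
\]
Candidate sets only shrink, so this bound holds in every stage of the level.

Fix $D$. The first stage has $N=T$ and is admissible, because a copy has at most $T$ jobs. By Lemma~\ref{lem:stage}, each following stage is admissible as well, and at most $2J_s$ jobs lose a target in each stage. The number of jobs whose sets are emptied in line~\ref{line:empty} of Algorithm~\ref{alg:search} is an integer smaller than $\max\{J_s,1\}$, so it is at most $J_s$. A job that still has a target at line~\ref{line:check} returns an arm. The number of failures at level $s$ is therefore at most
\[
(\log_2H+1)\big(2(\log_2T+1)+1\big)J_s\le L^2J_s .
\]
This proves \eqref{eq:ind}.

Finally, $\A_S=[K]$ and $S\sigma\le\Delta$, so every job that misses fails at level $S$. The number of misses is at most $L^2J_S=2^S/(2B)\le K/B$. \qed

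\begin{thebibliography}{99}
\bibitem{lin} J. Lin and S. Moothedath, ``Federated learning for heterogeneous bandits with unobserved contexts,'' arXiv:2303.17043, 2023.
\bibitem{wang} Y. Wang, J. Hu, X. Chen, and L. Wang, ``Distributed bandit learning: Near-optimal regret with efficient communication,'' arXiv:1904.06309, 2019.
\bibitem{huang} R. Huang, W. Wu, J. Yang, and C. Shen, ``Federated linear contextual bandits,'' \emph{NeurIPS}, 2021.
\bibitem{he} J. He, T. Wang, Y. Min, and Q. Gu, ``A simple and provably efficient algorithm for asynchronous federated contextual linear bandits,'' \emph{NeurIPS}, 2022.
\bibitem{kirschner} J. Kirschner and A. Krause, ``Stochastic bandits with context distributions,'' \emph{NeurIPS}, 2019.
\bibitem{jain} P. Jain and S. Pal, ``Online low rank matrix completion,'' arXiv:2209.03997, 2022.
\bibitem{baby} D. Baby and S. Pal, ``Online matrix completion: A collaborative approach with hott items,'' arXiv:2408.05843, 2024.
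\bibitem{lee} C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesv\'ari, ``Context-lumpable stochastic bandits,'' \emph{NeurIPS}, 2023.
\bibitem{pal} S. Pal, A. S. Suggala, K. Shanmugam, and P. Jain, ``Optimal algorithms for latent bandits with cluster structure,'' arXiv:2301.07040, 2023.
\bibitem{lu} C. Lu and Z. Zhang, ``Optimal online regret for context-lumpable bandits,'' arXiv:2610.18258, 2026.
\bibitem{jedra} Y. Jedra, W. R\'eveillard, S. Stojanovic, and A. Proutiere, ``Low-rank bandits via tight two-to-infinity singular subspace recovery,'' \emph{ICML}, 2024.
\bibitem{duong} T. Duong, Z. Wang, and C. Zhang, ``Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity,'' arXiv:2612.02637, 2026.
\bibitem{kw} D. J. Kleitman and K. J. Winston, ``On the number of graphs without 4-cycles,'' \emph{Discrete Mathematics}, vol. 41, 1982.
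\bibitem{bms} J. Balogh, R. Morris, and W. Samotij, ``Independent sets in hypergraphs,'' \emph{Journal of the AMS}, vol. 28, 2015.
\bibitem{st} D. Saxton and A. Thomason, ``Hypergraph containers,'' \emph{Inventiones Mathematicae}, vol. 201, 2015.
\bibitem{bps} S. Ben-David, D. P\'al, and S. Shalev-Shwartz, ``Agnostic online learning,'' \emph{COLT}, 2009.
\bibitem{winnow} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol. 2, 1988.
\bibitem{apple} D. P. Helmbold, N. Littlestone, and P. M. Long, ``Apple tasting,'' \emph{Information and Computation}, vol. 161, 2000.
\bibitem{eluder} D. Russo and B. Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' \emph{NeurIPS}, 2013.
\bibitem{cs} K. L. Clarkson and P. W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete \& Computational Geometry}, vol. 4, 1989.
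\bibitem{ak} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{Journal of Computer and System Sciences}, vol. 74, 2008.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM Journal on Computing}, vol. 32, 2002.
\bibitem{oful} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' \emph{NeurIPS}, 2011.
\end{thebibliography}
\end{document}
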